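\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{claim}[theorem]{Claim}

\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\sd}{\mathsf{sd}}
\newcommand{\mv}{\mathsf{mv}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}

\title{Quantum Regression with General Nonnegative Convex Losses:\\ Near-Optimal Row Queries in Terms of the Statistical Dimension}
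\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{titlepage}
\maketitle
\begin{abstract}
Song, Yin and Zhang gave quantum algorithms for least squares and ridge regression with $\wt O(\sqrt{nd}/\epsilon)$ and $\wt O(\sqrt{n\cdot\sd_\lambda(A)}/\epsilon)$ row queries, where $\sd_\lambda(A)$ is the statistical dimension. We show that such speedups need neither the squared loss nor a linear model. Let each of $n$ rows describe an arbitrary nonnegative, convex, $\Lambda$-Lipschitz function $f_i$ on $\R^d$, and consider minimizing $\sum_i f_i(x)+\lambda\|x\|_2^2$, with $\lambda\ge0$, over a known compact convex set of diameter $D$. We define a statistical dimension for every such problem and target error. Given an upper bound $k$ on it, our algorithm finds a point of value at most $(1+\epsilon)\OPT+\delta$ with $\wt O(\sqrt{nk/\epsilon})$ row queries, where $\wt O$ hides factors polylogarithmic in $n$, $d$, $1/\epsilon$ and $\Lambda D/\delta$. One can always take $k=\wt O(d)$. For smooth losses with a ridge penalty, one can take $k$ to be $1+\sd_\lambda(A)$ times a logarithm. We prove that the resulting bounds are optimal in the worst case, up to logarithmic factors. Our results count row queries and do not bound the running time.
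\end{abstract}
\thispagestyle{empty}
\end{titlepage}

\tableofcontents
\newpage

\section{Introduction}

Regression fits a parameter vector by minimizing a sum of losses, one for each data point. The squared loss is the best understood case, but many other convex losses are in daily use, such as the logistic and hinge losses. A single loss may also depend on many directions of the parameter at once. This happens in multiclass classification, in structured prediction, and in multiple regression under a general norm. The following problem covers all of these.

\begin{definition}[Convex Regression]\label{def:problem}
We are given a compact convex set $K\subset\R^d$ of diameter at most $D$, and parameters $\lambda\ge0$, $\Lambda>0$, $\epsilon\in(0,1)$ and $\delta>0$. The input has $n$ rows, and row $i$ describes a convex $\Lambda$-Lipschitz function $f_i:\R^d\to[0,\infty)$. Let
\begin{align*}
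F(x):=\sum_{i=1}^n f_i(x)+\lambda\|x\|_2^2,\qquad \OPT:=\min_{x\in K}F(x).
\end{align*}
The task is to find $x\in K$ with $F(x)\le(1+\epsilon)\OPT+\delta$.
\end{definition}

A row query returns the description of one $f_i$ and can be made in superposition. For $f_i(x)=\phi(a_i^\top x,b_i)$ this is the usual query to a row of $(A,b)$. It is enough that the losses have bounded subgradients on $K$ (Remark~\ref{rem:lipschitz}), so the squared loss is included.

Early quantum regression algorithms \cite{wan17,cgj19} have a cost that is polynomial in the condition number. Song, Yin and Zhang \cite{syz23} removed this dependence using the quantum leverage score sampler of Apers and Gribling \cite{ag23}. They state bounds of $\wt O(\sqrt{nd}/\epsilon)$ row queries for linear and multiple regression, and $\wt O(\sqrt{n\cdot\sd_\lambda(A)}/\epsilon)$ for ridge regression. Liu and Ji \cite{lj25} extended the first bound to a class of generalized linear models that contains Huber regression and $\ell_p$ regression for $p\le2$.

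These works build a sparsifier, that is, a small weighted set of rows that approximates the objective. This approach cannot handle general losses. Already for logistic regression in the plane, a sparsifier may need $\Omega(n/\log n)$ points, and the small sparsifiers of \cite{mssw18} have a size that depends on a complexity parameter of the data. General optimization methods do not fill the gap. The quantum finite-sum algorithms of \cite{zzf24} make at least $n$ gradient queries. For the special case of linear constraints, cutting planes with Grover search use $\wt O(d\sqrt n)$ row queries \cite{ag23}, and black-box quantum convex optimization needs a number of queries nearly linear in $d$ \cite{chi26,acf26}. This leads to the question:
\begin{center}
{\it Does the quadratic speedup, including its dependence on the statistical dimension,\\ follow from convexity and nonnegativity of the losses?}
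\end{center}
We show that it does, in the row query model and with only logarithmic dependence on the numerical range of the problem.

\subsection{Our Results}

Definition~\ref{def:sd} assigns a statistical dimension $\sd(\Delta)$ to every instance of Definition~\ref{def:problem} and every error $\Delta>0$. Roughly, it counts the directions in which the losses are too far from affine to be ignored at error $\Delta$. Below, $\wt O$ hides factors polylogarithmic in $n$, $d$, $1/\epsilon$ and $\Lambda D/\delta$.

\begin{theorem}[Quantum algorithm for convex regression, informal version of Theorem~\ref{thm:main}]\label{thm:main:informal}
Given an instance of Definition~\ref{def:problem} and a number $k\ge\sd(\max\{\epsilon\,\OPT,\delta\})$, a quantum algorithm
\begin{itemize}
\item returns $x\in K$ with $F(x)\le(1+\epsilon)\OPT+\delta$ with probability at least $0.999$, and
\item makes $\wt O(\sqrt{nk/\epsilon})$ row queries.
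\end{itemize}
\end{theorem}

The statistical dimension is easy to bound, and this gives the following special cases.

\begin{theorem}[Special cases, informal version of Theorem~\ref{thm:special}]\label{thm:special:informal}
The problem of Definition~\ref{def:problem} can be solved with
\begin{itemize}
\item $\wt O(\sqrt{nd/\epsilon})$ row queries, with no further assumption on the losses;
\item $\wt O(\sqrt{nk/\epsilon})$ row queries, if $\lambda>0$, $\nabla^2f_i\preceq2A_i^\top A_i$ for all $i$, and we are given $k\ge\max\{1,\sd_\lambda(A)\}$ and a bound on $\|A\|$. Here $A$ stacks the matrices $A_i$, and $\wt O$ also hides a logarithm of the bound on $\|A\|^2/\lambda$.
\end{itemize}
\end{theorem}

The first item allows each $f_i$ to have rank $d$ and exponentially many linear pieces. For example, $f_i$ can be an arbitrary norm of an affine map, or the Lov\'asz extension of a nonnegative submodular function on the unit cube. It can also be the distance to a closed convex set. So if $n$ such sets have a common point in $K$, then $\wt O(\sqrt{nd})$ row queries find a point within distance $\delta$ of all of them. For halfspaces, this is the approximate feasibility version of the bound conjectured for linear programs in \cite{ag23}.

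The second item depends on the ambient dimension only through logarithms. It extends the ridge regression bound of \cite{syz23} to every smooth convex loss, including the logistic and softmax losses, with a better dependence on $\epsilon$. Theorem~\ref{thm:special} has a similar statement for nonsmooth losses such as the hinge loss. Classically, $\Omega(n)$ queries are needed even for $d=1$, since the input may have a single nonzero row. Both items are optimal up to logarithmic factors.

\begin{theorem}[Lower bound, informal version of Theorem~\ref{thm:lower}]\label{thm:lower:informal}
For $n\ge4k$ and $\delta\le\epsilon\le10^{-3}$, a quantum algorithm needs $\Omega(\min\{n,\sqrt{nk/\epsilon}\})$ row queries
\begin{itemize}
\item for $\ell_1$ regression in dimension $k$, and
\item for ridge regression in unrestricted dimension with $\sd_\lambda(A)\le k$.
\end{itemize}
\end{theorem}

All of these statements concern queries. Between queries, our algorithm solves convex programs on the rows it has stored, and it draws random data for all $n$ rows in advance. Unlike \cite{syz23}, we give no bound on the running time.

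\paragraph{Techniques.}
We optimize over ellipsoids instead of points, with a Gaussian relative entropy term that pushes the ellipsoid to be large. Each loss is replaced by a weighted maximum around the ellipsoid. The minimizer is then stable: adding one lightly weighted row changes \emph{every} row's value by a factor close to one, with no polynomial loss in $d$. Next, each row receives random thresholds and is penalized when it exceeds one. We switch these penalties on gradually and follow the minimizer. Stability shows that, in a $2^{-j}$ fraction of the path, on average only about $k4^{-j}$ thresholds come close to being exceeded. Grover search at all dyadic scales therefore follows the whole path with $\wt O(\sqrt{nk})$ queries. A polylogarithmic number of such paths gives a coarse solution together with an affine minorant of every loss. Subtracting the minorants leaves a problem of the same form at half the scale, so we can iterate. Only the estimate of the sum of the minorants depends polynomially on $1/\epsilon$.

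Several ingredients have classical origins. Keeping only the violated constraints goes back to Clarkson \cite{cla95}, leave-one-out analysis of stable minimizers to Bousquet and Elisseeff \cite{be02}, and random thresholds of our kind to precision sampling \cite{ako11}. Paths of length about $\sqrt d$ and dyadic lazy updates come from interior point methods \cite{ls14,cls19}. Subtracting affine functions is a form of variance reduction \cite{jz13}. Our estimator for their sum combines the Lewis weight iteration \cite{cp15}, a decreasing regularizer \cite{klm14}, and preconditioned quantum mean estimation \cite{chj22,ag23}.

\paragraph{Roadmap.}
Section~\ref{sec:preli} fixes the model and defines the statistical dimension. Section~\ref{sec:stable} proves stability. Section~\ref{sec:coarse} gives the algorithm at coarse accuracy. Section~\ref{sec:main} proves the upper bounds, and Section~\ref{sec:lower} proves the lower bounds.

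\section{Preliminary}\label{sec:preli}

Section~\ref{sub:model} describes the query model, and Section~\ref{sub:sd} introduces the statistical dimension. Sections~\ref{sub:quantum} and~\ref{sub:prob} list the known results that we use.

\paragraph{Notations.}
We write $[n]=\{1,\dots,n\}$ and $t_+=\max\{t,0\}$. The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices, and $\|v\|_H^2=v^\top Hv$. Logarithms are natural unless a base is shown. The letters $c,C$ denote positive absolute constants that may change from line to line. A \emph{minorant} of $f$ is an affine function $\ell$ with $\ell\le f$ on all of $\R^d$. A minorant of a $\Lambda$-Lipschitz function is $\Lambda$-Lipschitz.

\subsection{Row Queries and Local Quantities}\label{sub:model}

Rows are bit strings of a fixed length, and a known rule turns a string into a function. A query is the unitary $|i\rangle|w\rangle\mapsto|i\rangle|w\oplus\mathrm{row}_i\rangle$. All other operations are free.

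A quantity attached to row $i$ is \emph{local} if it is determined by $i$, by $\mathrm{row}_i$, and by the classical memory of the algorithm. This memory includes random data drawn in advance for every index. For a fixed memory, a local quantity takes finitely many values and can be computed in superposition with two row queries.

\subsection{Statistical Dimension}\label{sub:sd}

For a matrix $A$ and $\lambda>0$, the usual statistical dimension is $\sd_\lambda(A)=\tr(A^\top A(A^\top A+\lambda I)^{-1})$ \cite{acw17}. A general convex loss has no Hessian, so we use second differences.

\begin{definition}[Modulus]
For a convex function $f$ and a symmetric matrix $M$, let
\begin{align*}
\omega_f(M):=\sup_{y\in\R^d,\ \|v\|\le1}\big(f(y+Mv)+f(y-Mv)-2f(y)\big).
\end{align*}
\end{definition}

Subtracting an affine function from $f$ does not change $\omega_f$.

\begin{definition}[Statistical dimension of a convex regression problem]\label{def:sd}
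For $\Delta>0$ let $R(\Delta):=\min\{D,\sqrt{\Delta/\lambda}\}$, with $R(\Delta)=D$ if $\lambda=0$. We define $\sd(\Delta)$ as the least real $k\ge1$ for which some $Z\succeq0$ satisfies
\begin{align*}
\log\det(I+Z)\le k\qquad\text{and}\qquad\sum_{i=1}^n\omega_{f_i}\Big(\frac{R(\Delta)}{\sqrt k}(I+Z)^{-1/2}\Big)\le\Delta.
\end{align*}
\end{definition}

The log-determinant plays the same role as the information gain of \cite{skks10}. Our algorithm does not need to know $Z$.

\begin{remark}\label{rem:lipschitz}
Let $f\ge0$ be convex with a subgradient of norm at most $\Lambda$ at each point of $K$. Then $\wt f(y):=\inf_z\{f(y-z)+\Lambda\|z\|\}$ is nonnegative, convex and $\Lambda$-Lipschitz, and it equals $f$ on $K$. Using the same $z$ at $y$ and at $y\pm Mv$ shows that $\omega_{\wt f}\le\omega_f$. So we may replace $f$ by $\wt f$.
\end{remark}

\begin{lemma}\label{lem:modulus}
Let $f\ge0$ be convex and Lipschitz, and let $\omega=\omega_f(M)$.
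\begin{itemize}
\item {\bf Part 1.} $\omega_f(tM)$ is nondecreasing in $t\ge0$. It is at most $t\omega$ for $t\le1$, and at most $\lceil t\rceil^2\omega$ in general.
\item {\bf Part 2.} $f(y+Mv)\le e^{\|v\|}(f(y)+2\omega)$ for all $y,v$.
\item {\bf Part 3.} For every minorant $\ell$, point $y$ and integer $j\ge1$, we have $\|M\nabla\ell\|\le(2f(y)-\ell(y))/j+j\omega$.
\end{itemize}
\end{lemma}
\begin{proof}
The second difference with step $tMv$ is an even convex function of $t$ that vanishes at $0$. For an integer $t=j$, it is the sum over $|l|<j$ of $j-|l|$ times the second difference with step $Mv$ at $y+lMv$. These weights add up to $j^2$, which proves Part 1.

Since $f\ge0$, Part 1 gives $f(y+Mv)\le2f(y)+\lceil\|v\|\rceil^2\omega$. This implies Part 2 for $\|v\|\ge1$, because $(t+1)^2\le2e^t$. For $t=\|v\|<1$, convexity gives $f(y+Mv)\le(1+t)f(y)+t\omega$. For Part 3, take $v$ of length $j$ in the direction of $M\nabla\ell$. Then $\ell(y)+j\|M\nabla\ell\|\le f(y+Mv)\le2f(y)+j^2\omega$.
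\end{proof}

\begin{lemma}[Bounds on the statistical dimension]\label{lem:sd}
For matrices $A_1,\dots,A_n$ with $d$ columns, let $A$ be their vertical stack, and put $k_\alpha(A):=1+2\,\sd_\alpha(A)\,(1+\log(1+\|A\|^2/\alpha))$.
\begin{itemize}
\item {\bf Part 1.} Always $\sd(\Delta)\le1+2d\log(1+2n\Lambda D/\Delta)$.
\item {\bf Part 2.} If $\lambda>0$ and $\omega_{f_i}(M)\le2\|A_iM\|^2$ for all $i$ and $M$, then $\sd(\Delta)\le k_\lambda(A)$. This hypothesis holds when $\nabla^2f_i\preceq2A_i^\top A_i$ everywhere.
\item {\bf Part 3.} If $|f_i(x)-f_i(y)|\le\|A_i(x-y)\|$ for all $i,x,y$, then $\sd(\Delta)\le k_\alpha(A)$ for every $0<\alpha\le\Delta^2/(4nR(\Delta)^2)$.
\item {\bf Part 4.} If $\Delta\ge\Delta_*/4$, then $\sd(\Delta)\le16\,\sd(\Delta_*)$.
\end{itemize}
\end{lemma}
\begin{proof}
Write $R=R(\Delta)$ and $M=Rk^{-1/2}(I+Z)^{-1/2}$. For Part 1, take $Z=(2n\Lambda D/\Delta)^2I$ and use $\omega_{f_i}(M)\le2\Lambda\|M\|$.

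For Parts 2 and 3, take $Z=A^\top A/\alpha$ and $k=k_\alpha(A)$. The inequality $\log(1+s)\le\frac{s}{1+s}(1+\log(1+s))$ gives $\log\det(I+Z)\le k$. Also $\|AM\|_F^2=R^2\alpha\,\sd_\alpha(A)/k\le R^2\alpha/2$. In Part 2 we have $\alpha=\lambda$, and the moduli sum to at most $2\|AM\|_F^2\le\Delta$. In Part 3 they sum to at most $2\sum_i\|A_iM\|\le2\sqrt n\|AM\|_F\le\Delta$.

For Part 4, keep the matrix $Z$ that works for $\Delta_*$ and multiply $k$ by $16$. If $\Delta\le\Delta_*$, then $M$ is scaled by at most $1/4$. Otherwise it is scaled by at most $t/4$, where $t=\sqrt{\Delta/\Delta_*}\ge\lceil t/4\rceil$. Part 1 of Lemma~\ref{lem:modulus} finishes both cases.
\end{proof}

\subsection{Quantum Tools}\label{sub:quantum}

\begin{lemma}[\cite{bbht98,dh96,bhmt02}]\label{lem:search}
Each of the following can be done with failure probability at most $\gamma$.
\begin{itemize}
\item {\bf Part 1.} Find all rows with a given local property, using $\sqrt{n(t+1)}\poly\log(n/\gamma)$ queries. Here $t$ is the number of such rows, and it need not be known.
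\item {\bf Part 2.} Estimate a sum of $n$ nonnegative local numbers within a factor $2$, using $\sqrt n\poly\log(n/\gamma)$ queries.
\end{itemize}
\end{lemma}

Part 2 is maximum finding followed by amplitude estimation. We analyze our algorithms as if these two routines never fail, and charge them $\sqrt{n(t+1)}$ and $\sqrt n$. The \emph{cost} of an algorithm is the total charge plus its other queries. We convert cost into queries in the proof of Theorem~\ref{thm:main}.

\begin{lemma}[Theorem 3.4 in \cite{chj22}]\label{lem:mean}
Let $X_i\in\R^s$ be local vectors with $\frac1n\sum_i\|X_i\|^2\le\sigma^2$. Their mean can be estimated within $\tau$ in the $\ell_\infty$ norm, with failure probability $\gamma$, using $(1+\sigma/\tau)\poly\log(s(2+\sigma/\tau)/\gamma)$ queries.
\end{lemma}

\subsection{Probabilistic Tools}\label{sub:prob}

\begin{fact}[Mecke formula, Theorem 4.1 in \cite{lp17}]\label{fact:mecke}
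Let $U$ be a Poisson process with finite intensity measure $\varsigma$, and let $h$ be nonnegative or bounded. Then $\E\sum_{\pi\in U}h(\pi,U)=\int\E\,h(\pi,U+\pi)\,d\varsigma(\pi)$, where $U+\pi$ is $U$ with the point $\pi$ added. In particular, a Poisson variable $N$ satisfies $\E[Nh(N)]=\E[N]\cdot\E\,h(N+1)$.
\end{fact}

\begin{fact}[Matrix Chernoff bound, \cite{tro12}]\label{fact:chernoff}
Let $H=H_0+\sum_iu_iu_i^\top$ with $H_0\succ0$. Put each $i$ in $\cS$ independently with probability $p_i\ge\min\{1,C\log(2d/\gamma)\|u_i\|_{H^{-1}}^2\}$. With probability at least $1-\gamma$, the matrix $\wt H=H_0+\sum_{i\in\cS}u_iu_i^\top/p_i$ satisfies $H/2\preceq\wt H\preceq2H$.
\end{fact}

\section{Stable Programs over Ellipsoids}\label{sec:stable}

This section is deterministic. Section~\ref{sub:programs} defines a class of convex programs. Section~\ref{sub:scalar} proves an inequality in two variables, and Section~\ref{sub:growth} uses it to show that every program grows quadratically around its minimizer. Section~\ref{sub:stability} deduces stability.

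In this section and the next, $\Gamma=e^L\ge100nd$ is a parameter. A function on $\R^d$ is \emph{admissible} if it is convex, $\Gamma$-Lipschitz, and at least $1/\Gamma$ everywhere.

\subsection{Envelopes and Programs}\label{sub:programs}

\begin{definition}[State, envelope, program]
A \emph{state} is a pair $\Theta=(x,M)$ with $x\in K$ and $M\succ0$. The \emph{envelope} of an admissible function $f$, and the relative entropy of a state, are
\begin{align*}
q_f(x,M):=\sup_{v\in\R^d}e^{-\|v\|}f(x+Mv),\qquad
\KL(x,M):=\tfrac12\big(\|x\|^2+\tr M^2-d\big)-\log\det M.
\end{align*}
A \emph{program} is a function of the state of the form
\begin{align*}
P(\Theta)=G(x)+\KL(\Theta)+\sum_j\psi_j\big(q_{g_j}(\Theta)\big).
\end{align*}
Here the sum is finite, $G:\R^d\to[0,\infty)$ is convex, each $g_j$ is admissible, and each $\psi_j:[0,\infty)\to[0,\infty)$ is convex and nondecreasing.
\end{definition}

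We have $\KL\ge0$ and $q_f(x,M)\ge f(x)$. The formula for $q_f$ defines a convex Lipschitz function on all of $\R^d\times\R^{d\times d}$, and it depends on $M$ only through $MM^\top$.

A program is strictly convex and tends to infinity as $M$ degenerates or grows, so it has a unique minimizer. \emph{The minimizer satisfies $M\preceq I$.} Indeed, lowering to $1$ the eigenvalues of $M$ that exceed $1$ decreases $\KL$ and increases no envelope.

We use local coordinates around a state $\Theta_0=(x_0,M_0)$. For $h\in\R^d$ and $S\succ0$, the state with coordinates $(h,S)$ is
\begin{align*}
\Theta=\big(x_0+M_0h,\ (M_0S^2M_0)^{1/2}\big),\qquad\text{and we set}\quad\dist(\Theta_0,\Theta):=\max\{\|h\|,\|S-I\|\}.
\end{align*}
Every state has unique coordinates. In these coordinates $q_f(\Theta)=q_f(x_0+M_0h,M_0S)$, $\tr M^2=\|M_0S\|_F^2$, and $\log\det M=\log\det S+\log\det M_0$. So every program is convex in $(h,S)$ as well.

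\begin{lemma}\label{lem:loglip}
If $M_0\preceq I$ and $r=\dist(\Theta_0,\Theta)\le1/2$, then $|\log(q_f(\Theta)/q_f(\Theta_0))|\le10Lr$ for every admissible $f$.
\end{lemma}
\begin{proof}
If $\|M\|\le2$, then $f(x+Mv)\le f(x)(1+2\Gamma^2\|v\|)$, and this is less than $e^{\|v\|}f(x)$ for $\|v\|>4L$. So both suprema are attained at vectors of norm at most $4L$. Let $w=h+Sv$. The point $x_0+M_0w$ has weight $e^{-\|w\|}$ in $q_f(\Theta_0)$ and weight $e^{-\|v\|}$ in $q_f(\Theta)$. We have $\|w-v\|\le r(1+\|v\|)$, and hence $\|v\|\le2\|w\|+1$. So if either norm is at most $4L$, the two norms differ by at most $10Lr$.
\end{proof}

\subsection{An Inequality in Two Variables}\label{sub:scalar}

A convex function is the supremum of its minorants. Therefore
\begin{align}\label{eq:affine}
q_f(x,M)=\sup_{\ell\le f}\varphi\big(\ell(x),\|M^\top\nabla\ell\|\big),\qquad\varphi(a,b):=\sup_{r\ge0}e^{-r}(a+rb).
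\end{align}
The function $\varphi$ is convex, positively homogeneous, and nondecreasing in $b$. For $b>0$ it equals $b\,\phi(a/b)$, where $\phi(t)=e^{t-1}$ for $t\le1$ and $\phi(t)=t$ for $t\ge1$. The next lemma says that the gain from convexity in $a$ pays for a small increase in $b$.

\begin{lemma}\label{lem:scalar}
Let $\kappa=(40L)^{-2}$. Suppose that
\begin{itemize}
\item $a_\pm=a\pm\alpha$ and $b_\pm=b\pm\beta>0$,
\item $|\alpha|\le b\le\Gamma^2$, and
\item $0<b'\le\sqrt{b_+b_-+\kappa\alpha^2}$.
\end{itemize}
Then $\varphi(a,b')\le\max\big\{1/\Gamma,\ \tfrac12\varphi(a_+,b_+)+\tfrac12\varphi(a_-,b_-)\big\}$.
\end{lemma}
\begin{proof}
If $b'\le b$ or $a\ge b'$, then $\varphi(a,b')\le\varphi(a,b)$ and convexity gives the claim. So assume $b'>b$ and $a<b'$. As $b_+b_-=b^2-\beta^2$, we get $|\beta|\le\sqrt\kappa|\alpha|$ and $b'\le b+\kappa\alpha^2/(2b)\le1.01b$. If $a<-4Lb$, then $\varphi(a,b')\le1.01\,\Gamma^2e^{-3.9L}\le1/\Gamma$.

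In the remaining case we prove the bound by the average, so we may scale to $b=1$. Now $|a|\le4L$, $|\alpha|\le1$, $|\beta|\le0.01$, $|a\beta|\le0.1|\alpha|$, and $a<b'\le1+\kappa\alpha^2/2$.

\emph{The loss.} For $s\in[1,b']$ we have $a/s\le a+1$, so $\partial_b\varphi(a,s)=(1-a/s)_+e^{a/s-1}\le5Le^a$. Hence
\begin{align*}
\varphi(a,b')-\varphi(a,1)\le\tfrac52\kappa L\alpha^2e^a=\alpha^2e^a/(640L).
\end{align*}

\emph{The gain.} Let $t_\pm=a_\pm/b_\pm$ and $B(t)=\phi(t)-\phi(a)-\phi'(a)(t-a)\ge0$. Since $b_+(t_+-a)+b_-(t_--a)=0$,
\begin{align*}
\tfrac12\varphi(a_+,b_+)+\tfrac12\varphi(a_-,b_-)-\varphi(a,1)=\tfrac12b_+B(t_+)+\tfrac12b_-B(t_-).
\end{align*}
We have $t_\pm-a=\pm(\alpha-a\beta)/b_\pm$, so one of $t_\pm$ is at most $a-0.8|\alpha|$. The interval $[a-0.8|\alpha|,a-0.3|\alpha|]$ lies to the left of $1$, and $\phi''\ge e^{a-2}$ on it. So $B\ge\alpha^2e^{a-2}/8$ at that point. The gain is thus at least $\alpha^2e^a/120$, which exceeds the loss.
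\end{proof}

\subsection{Quadratic Growth}\label{sub:growth}

\begin{lemma}\label{lem:growth}
Let $\Theta_0$ minimize a program $P$, and let $r=\dist(\Theta_0,\Theta)\le1/2$. Then
\begin{align*}
P(\Theta)-P(\Theta_0)\ge c\,r^2/L^2.
\end{align*}
\end{lemma}
\begin{proof}
Let $\Theta$ have coordinates $(h,S)$, and let $\overline P=\frac12(P(\Theta_0)+P(\Theta))$. It suffices to find a state of value at most $\overline P-cr^2/L^2$. We give two candidates.

The first has coordinates $(h/2,(I+S)/2)$. Every term of $P$ is convex, and the log-determinant gains $\sum_j\log\frac{1+s_j}{2\sqrt{s_j}}$, where the $s_j$ are the eigenvalues of $S$. So the value is at most $\overline P-c\|S-I\|^2$.

The second candidate $\Theta'$ has coordinates $(h/2,S')$, where $S'=(S+\kappa hh^\top/4)^{1/2}$. We check that each term other than the log-determinant is at most the average of its values at $\Theta_0$ and $\Theta$. This is clear for $G$. For $\|x\|^2+\tr M^2$, the first summand is below its average by $\|M_0h\|^2/4$. Since $S\preceq(I+S^2)/2$, the second is above its average by at most $\kappa\|M_0h\|^2/4$.

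Now let $\ell$ be a minorant of an admissible $f$, and put $g=M_0\nabla\ell$. Suppose $g\ne0$, as constant minorants contribute equally at all states. Apply Lemma~\ref{lem:scalar} with
\begin{align*}
a=\ell(x_0+M_0h/2),\quad\alpha=g^\top h/2,\quad b_-=\|g\|,\quad b_+=\|Sg\|,\quad b'=\|S'g\|.
\end{align*}
The hypotheses hold because $|\alpha|\le\|g\|/4\le b\le2\Gamma$ and $b'^2=g^\top Sg+\kappa\alpha^2\le b_+b_-+\kappa\alpha^2$. By Eq.~\eqref{eq:affine} and $q_f\ge1/\Gamma$, we get $q_f(\Theta')\le\frac12(q_f(\Theta_0)+q_f(\Theta))$. The same then holds for $\psi(q_f)$, as $\psi$ is convex and nondecreasing.

Finally, $\log\det S'-\frac12\log\det S=\frac12\log(1+\kappa h^\top S^{-1}h/4)\ge c\kappa\|h\|^2$. So $P(\Theta')\le\overline P-c\|h\|^2/L^2$. The better candidate proves the lemma.
\end{proof}

\subsection{From Growth to Stability}\label{sub:stability}

\begin{lemma}[Stability]\label{lem:stability}
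Suppose that
\begin{itemize}
\item $P$ and $P'$ are programs with minimizers $\Theta_0$ and $\Theta'$,
\item $P'$ is obtained from $P$ by adding or deleting one term $\psi(q_f)$, and
\item $\psi$ is Lipschitz with constant $\vartheta/q_f(\Theta_0)$, where $0<\vartheta\le c/L^4$.
\end{itemize}
Then $|\log(q_g(\Theta')/q_g(\Theta_0))|\le C\vartheta L^4$ for every admissible $g$.
\end{lemma}
\begin{proof}
Let $r=C_1\vartheta L^3$ with $C_1$ a large constant. If the constant in the hypothesis is small enough, then $r\le1/(10L)$. At a state $\Theta$ with $\dist(\Theta_0,\Theta)=r$, Lemma~\ref{lem:loglip} gives $|q_f(\Theta)/q_f(\Theta_0)-1|\le20Lr$. By Lemma~\ref{lem:growth},
\begin{align*}
P'(\Theta)-P'(\Theta_0)\ge cr^2/L^2-20\vartheta Lr>0.
\end{align*}
Since $P'$ is convex in the local coordinates, its minimizer is within distance $r$ of $\Theta_0$. Apply Lemma~\ref{lem:loglip} to $g$.
\end{proof}

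\section{Regression at Coarse Accuracy}\label{sec:coarse}

Section~\ref{sub:random} defines a random program whose minimizer depends on few rows. Section~\ref{sub:movers} shows that these rows appear slowly along a path, and Section~\ref{sub:tracking} finds them by quantum search. Section~\ref{sub:minorants} extracts minorants. Section~\ref{sub:coarse:main} combines these steps. We work with the following normalized input.

\begin{definition}[Coarse instance]\label{def:coarse}
A coarse instance with known parameters $\eta\in(0,1/4)$ and $m\in[1,\Gamma]$ consists of a known compact convex set $K\ni0$ inside the ball of radius $\Gamma$, a known convex function $G\ge0$, and local admissible functions $f_1,\dots,f_n$. With $\Phi:=G+\sum_if_i$, we require that
\begin{itemize}
\item $\Phi(0)\le m$, and
\item some unknown $M_*\succ0$ satisfies $\sum_i\omega_{f_i}(M_*)\le\eta m$, and $\KL(y,M_*)\le\eta m$ for all $y\in K$.
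\end{itemize}
\end{definition}

Write $q_i=q_{f_i}$ and $\omega_i=2\omega_{f_i}(M_*)$. Part 2 of Lemma~\ref{lem:modulus} gives
\begin{align}\label{eq:witness}
q_i(y,M_*)\le f_i(y)+\omega_i\qquad\text{for all }y\in\R^d.
\end{align}
At the minimizer of any program we have $1/\Gamma\le q_i\le\Gamma^3$.

\subsection{The Random Program}\label{sub:random}

Let $\zeta=\eta/(5L)$ and $\theta=c\,\zeta/L^4$ for a small constant $c$. Define the penalty $\rho$ by $\rho(0)=0$ and $\rho'(\mu)=\min\{1,(\mu-1)_+/4\}$. It vanishes on $[0,1]$ and satisfies $\rho(\mu)\le\mu$ and $\rho(1.9)>0.1$. For $\mu\ge2$ we have $\mu\le16\rho(\mu)$.

Fix local numbers $z_i\in[1/\Gamma,\Gamma^3]$. They are our current guesses for the sizes of the losses. For each $i$, draw independently
\begin{itemize}
\item a Poisson number $N_i$ with mean $z_i/\theta$, and
\item a Poisson process of thresholds $u$ on $[z_i,\Gamma^3]$ with rate $60/\theta$.
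\end{itemize}
Let $U$ be the set of all resulting \emph{points} $\pi=(i,u)$. These data are local, since they can be read off Poisson processes on $[0,\Gamma^3]$ drawn in advance. For a time $t\in[-4L,0]$, define the program
\begin{align*}
P_t(\Theta):=G(x)+\KL(\Theta)+\theta\sum_iN_i\frac{q_i(\Theta)}{z_i}+\theta\sum_{(i,u)\in U}\rho\Big(\frac{e^tq_i(\Theta)}{u}\Big).
\end{align*}
Let $\Theta(t)$ be its minimizer, and let $Q_i(t)=e^tq_i(\Theta(t))$. The \emph{load} of $\pi=(i,u)$ at a state $\Theta$ and time $t$ is $e^tq_i(\Theta)/u$. Its load at the minimizer is $\mu_\pi(t):=Q_i(t)/u$.

\begin{claim}\label{cla:rules}
The following hold at every time $t$ and for all values of $N$ and $U$.
\begin{itemize}
\item {\bf Part 1.} Adding or deleting a point with $\mu_\pi(t)\le6$ changes every $Q_j(t)$ by a factor within $e^{\pm\zeta/8}\subset[0.99,1.01]$. So does increasing $N_i$ by one, if $q_i(\Theta(t))\le6z_i$.
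\item {\bf Part 2.} $\Theta(t)$ remains a minimizer if, for any set of points, $\rho$ is replaced by its tangent at $\mu_\pi(t)$.
\item {\bf Part 3.} Let $U'\subset U$. The programs with $U$ and with $U'$ have the same minimizer if, at one of the two minimizers, all points of $U\setminus U'$ have load at most $1$.
\end{itemize}
\end{claim}
\begin{proof}
Part 1 is Lemma~\ref{lem:stability} with $\vartheta=6\theta$. For Part 2, let $P_*$ be the sum of the unchanged terms, and let $\mu_\pi'$ be the loads at another state $\Theta'$. By convexity, for $s\in[0,1]$,
\begin{align*}
P_t(\Theta(t))\le(1-s)P_*(\Theta(t))+sP_*(\Theta')+\theta\sum_\pi\rho\big((1-s)\mu_\pi(t)+s\mu_\pi'\big).
\end{align*}
Equality holds at $s=0$, so the derivative there is nonnegative. This is the claim. In Part 3, if the loads are small at the minimizer for $U$, use Part 2, since the tangents are zero. If they are small at the minimizer for $U'$, use $\rho\ge0$.
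\end{proof}

The next lemma shows that the penalties account for the rows whose size we underestimated. Put
\begin{align*}
V_t:=\sum_{\pi\in U}\mu_\pi(t)\rho'(\mu_\pi(t)),\qquad V:=\Big(Lm+\sum_iz_i\Big)\Big/\theta.
\end{align*}

\begin{lemma}\label{lem:overflow}
For every $t$,
\begin{itemize}
\item {\bf Part 1.} $\E\sum_{i:\,Q_i(t)>6z_i}Q_i(t)\le\theta\,\E\sum_{\pi\in U}\rho(\mu_\pi(t))$, and
\item {\bf Part 2.} $\E V_t\le CV$.
\end{itemize}
\end{lemma}
\begin{proof}
If $Q_i(t)>6z_i$, then $[Q_i(t)/3,Q_i(t)/2]\subset[z_i,\Gamma^3]$. A point added with $u$ in this interval has load at least $1.9$ afterwards, by Part 1 of Claim~\ref{cla:rules}. The interval has length $Q_i(t)/6$, and $60\cdot\frac16\cdot\rho(1.9)>1$. So Fact~\ref{fact:mecke} gives Part 1.

All terms of $P_t$ are nonnegative, and $P_t\le P_0$. By Eq.~\eqref{eq:witness} and $\int_{z_i}^{\Gamma^3}du/u\le4L$,
\begin{align*}
\theta\,\E\sum_\pi\rho(\mu_\pi(t))\le\E P_0(0,M_*)\le G(0)+\eta m+(1+240L)\sum_i(f_i(0)+\omega_i)\le CLm.
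\end{align*}
This bounds the contribution to $V_t$ of loads above $2$. With Part 1, it also gives $\E\sum_iQ_i(t)\le C\theta V$. A point with load in $(1,2]$ after being added has $Q_i(t)/u\in[0.9,3]$ before. The set of such $u$ has length at most $Q_i(t)$. By Fact~\ref{fact:mecke}, the expected number of loads in $(1,2]$ is at most $(60/\theta)\,\E\sum_iQ_i(t)\le CV$.
\end{proof}

\subsection{Stability Implies Few Movers}\label{sub:movers}

\begin{definition}[Mover]
A point $\pi=(i,u)\in U$ is a \emph{mover} for the time interval $I=[a,b]$ if
\begin{align*}
u>16z_i,\qquad\mu_\pi(a)\le1,\qquad\mu_\pi(b)\ge\max\{1/2,\ e^\zeta\mu_\pi(a)\}.
\end{align*}
Let $\mv(I)$ be the number of movers.
\end{definition}

\begin{lemma}\label{lem:movers}
Split $[-4L,0]$ into $2^j$ equal intervals $I$. Then $\E\sum_I\mv(I)\le C\,2^{-j}L^2V/\zeta^2$.
\end{lemma}
\begin{proof}
For $I=[a,b]$ define the energy
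\begin{align*}
E_I:=\sum_{\pi\in U}\big(\rho'(\mu_\pi(b))-\rho'(\mu_\pi(a))\big)\big(\mu_\pi(b)-\mu_\pi(a)\big).
\end{align*}
Each summand is nonnegative. We first charge the movers to the energy, and then bound the energy.

\emph{Step 1: $\E\,\mv(I)\le C\zeta^{-2}\,\E E_I$.} A mover with $\mu_\pi(b)>2$ contributes at least $1/4$ to $E_I$. It remains to count the other movers. Call a row $i$ \emph{rising} if $Q_i(b)\ge6z_i$ and $Q_i(b)\ge e^{3\zeta/4}Q_i(a)$.

Suppose that $\pi=(i,u)$ is a mover in $U+\pi$ with final load at most $2$. Delete it, and apply Part 1 of Claim~\ref{cla:rules} at times $a$ and $b$. We find that in $U$ the row $i$ is rising and $u\le2.5\,Q_i(b)$. By Fact~\ref{fact:mecke}, the expected number of these movers is at most $(150/\theta)\,\E\sum_{i\text{ rising}}Q_i(b)$.

Conversely, suppose that $i$ is rising in $U$, and add a point with $u\in[Q_i(b)/3,Q_i(b)/2]$. Its load is at most $3$ at both times, so the same claim applies. Afterwards $\mu_\pi(b)\in[1.9,3.1]$ and $\mu_\pi(a)\le e^{-\zeta/2}\mu_\pi(b)$. As $\rho''=1/4$ on $(1,5)$, this point contributes at least $\zeta^2/5$ to the energy. By Fact~\ref{fact:mecke}, $\E E_I\ge(2\zeta^2/\theta)\,\E\sum_{i\text{ rising}}Q_i(b)$. Comparing the two bounds completes Step 1.

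\emph{Step 2: $\E\sum_IE_I\le CsLV$, where $s=4L2^{-j}$ is the length of $I$.} For one point, abbreviate $\mu_a=\mu_\pi(a)$ and $\rho_a'=\rho'(\mu_a)$, and likewise for $b$. Put $X=\sum_\pi\rho_b'\mu_a$ and $Y=\sum_\pi\rho_a'\mu_b$. Then
\begin{align*}
0\le E_I=V_a+V_b-X-Y.
\end{align*}
If $s>1/4$, the bound follows from $E_I\le V_a+V_b$ and Lemma~\ref{lem:overflow}. So let $s\le1/4$.

By Part 2 of Claim~\ref{cla:rules}, $\Theta(a)$ is at least as good as $\Theta(b)$ for the program linearized at time $a$, and vice versa. Adding these two inequalities gives
\begin{align*}
\sum_\pi(e^b\rho_b'-e^a\rho_a')(e^{-b}\mu_b-e^{-a}\mu_a)\le0,\qquad\text{that is,}\qquad V_a+V_b\le e^sX+e^{-s}Y.
\end{align*}
Therefore
\begin{align}\label{eq:energy}
E_I\le\sinh(s)(X-Y)+(\cosh(s)-1)(X+Y).
\end{align}
The term $X-Y$ nearly telescopes. Let $\Psi_t=V_t-2\sum_\pi\rho(\mu_\pi(t))$. Since $0\le\rho(\mu)\le\mu\rho'(\mu)$, we have $|\Psi_t|\le V_t$. Convexity gives $\rho(\mu_b)-\rho(\mu_a)\le\rho_b'(\mu_b-\mu_a)$, and so
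\begin{align*}
\Psi_b-\Psi_a\ge V_b-V_a-2(V_b-X)=X-Y-E_I.
\end{align*}
Insert this in Eq.~\eqref{eq:energy}, and use $\sinh s\le1/2$, $\cosh s-1\le s^2$ and $X+Y\le V_a+V_b$. We obtain
\begin{align*}
E_I\le2\sinh(s)(\Psi_b-\Psi_a)+2s^2(V_a+V_b).
\end{align*}
Sum over the $4L/s$ intervals and apply Part 2 of Lemma~\ref{lem:overflow}.
\end{proof}

\subsection{Computing the Minimizer}\label{sub:tracking}

We say that a point is \emph{stored} once its row has been read into classical memory.

\begin{lemma}\label{lem:tracking}
There is an algorithm that computes $\Theta(0)$, and stores every row with $N_i>0$ and every point with $\mu_\pi(0)>1/2$. Its expected cost is at most $\poly(L/\eta)\sqrt{n(m+\sum_iz_i)}$.
\end{lemma}
\begin{proof}
First find all rows that have $N_i>0$ or a point with $u\le16z_i$. Their expected number is at most $CV$. At time $-4L$, every unstored point has load at most $1/16$.

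Let $J=\lceil\log_2n\rceil\le2L$ and $\xi_j=e^{j\zeta}/2$, so that $\xi_j\le3/4$ for $j\le J$. The procedure $\textsc{Advance}([a,b],j)$ assumes that every unstored point has $\mu_\pi(a)\le\xi_j$, and it returns $\Theta(b)$.
\begin{enumerate}
\item Minimize $P_b$ using only the stored points. Search for one unstored point whose load at this state and time $b$ exceeds $1$. If there is none, return this state.
\item If $j=J$, read all $n$ rows, compute $\Theta(0)$ directly, and end the whole algorithm.
\item Let $t=(a+b)/2$, and obtain $\Theta(t)$ from $\textsc{Advance}([a,t],j+1)$.
\item Find and store all unstored points with $\mu_\pi(t)>\xi_{j+1}$.
\item Return $\textsc{Advance}([t,b],j+1)$.
\end{enumerate}
Step 1 is a single Grover search, which we charge $\sqrt n$ and treat like the routines of Lemma~\ref{lem:search}. We call $\textsc{Advance}([-4L,0],0)$, and then store all points with $\mu_\pi(0)>1/2$.

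Step 1 is correct by Part 3 of Claim~\ref{cla:rules}, and both recursive calls satisfy the assumption. Every point found in Step 4 is a mover for $[a,t]$. Every point found at the end is a mover for $[-4L,0]$. If $\mv([a,b])=0$, then no unstored point has $\mu_\pi(b)>1$, so the call returns in Step 1, again by Part 3 of Claim~\ref{cla:rules}.

Hence, apart from the initial search and Step 2, the cost is at most $C\sqrt n\,(1+\sum_I\sqrt{\mv(I)})$. The sum ranges over the dyadic intervals of levels $0,\dots,J$. By Cauchy--Schwarz and Lemma~\ref{lem:movers}, each level $j$ satisfies
\begin{align*}
\E\sum_I\sqrt{\mv(I)}\le\Big(2^j\,\E\sum_I\mv(I)\Big)^{1/2}\le CL\sqrt V/\zeta.
\end{align*}
All rows are read only if some interval of level $J$ has a mover. This has probability $p\le CL^2V/(n\zeta^2)$, so it adds $np\le n\sqrt p\le CL\sqrt{nV}/\zeta$ to the expected cost.
\end{proof}

\subsection{From the Minimizer to Minorants}\label{sub:minorants}

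We now give every row a minorant, including the rows we never read. A row receives the dual solution that it would have had if it had been sampled once more. In this subsection the time is $0$. Write $\Theta=(x,M)=\Theta(0)$, $Q_i=Q_i(0)$ and $z_i'=\max\{z_i,Q_i\}$.

\begin{lemma}\label{lem:round}
After the algorithm of Lemma~\ref{lem:tracking}, there are local minorants $\ell_i$ of $f_i$ such that, for every fixed $y\in K$,
\begin{align}\label{eq:round}
\E\Big[G(x)+e^{-\zeta}\sum_iQ_i\Big]\le G(y)+\E\sum_i\ell_i(y)+3\eta m+61\,\E\sum_i(f_i(y)+\omega_i)\log\frac{z_i'}{z_i}.
\end{align}
\end{lemma}
\begin{proof}
\emph{Construction.} Call a point \emph{active} if its load exceeds $1$. Delete the inactive points from $P_0$, which does not change the minimizer. By the sum rule for subdifferentials, for the rows with $N_i>0$ there are affine functions $Y_i\le q_i$ of $(x,M)$ with two properties. First, $Y_i(\Theta)=q_i(\Theta)$. Second, $\Theta$ remains a minimizer when every term $\theta N_iq_i/z_i$ is replaced by $\theta N_iY_i/z_i$. The valid tuples of gradients form a closed convex set, and we choose the one of least norm. This choice depends only on $N$, the active points, and the data of the rows involved.

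A superscript $+i$ refers to the same construction with $N_i$ increased by one. If $Q_i>6z_i$, set $\ell_i=0$. Otherwise let $\ell_i$ be the largest minorant of $f_i$ whose gradient is $\nabla_xY_i^{+i}$. It exists, since $Y_i^{+i}(\cdot,M_*)-\omega_i$ is such a minorant by Eq.~\eqref{eq:witness}. In both cases,
\begin{align}\label{eq:tangent}
Y_i^{+i}(y,M_*)\le\ell_i(y)+\omega_i+f_i(y)\log(z_i'/z_i).
\end{align}

\emph{Locality.} Let $Q_i\le6z_i$. By Part 1 of Claim~\ref{cla:rules}, every point active at $\Theta^{+i}$ has load above $1/2$ at $\Theta$, so it is stored. By Part 3, the stored rows and row $i$ determine $\Theta^{+i}$. Hence they determine $Y_i^{+i}$ and $\ell_i$.

\emph{Lower bound on $\E P_0(\Theta)$.} By Fact~\ref{fact:mecke} and Part 1 of Claim~\ref{cla:rules},
\begin{align*}
\E\sum_i\theta N_iQ_i/z_i=\E\sum_iq_i(\Theta^{+i})\ge e^{-\zeta}\,\E\sum_{i:\,Q_i\le6z_i}Q_i.
\end{align*}
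Part 1 of Lemma~\ref{lem:overflow} covers the remaining rows. So $\E P_0(\Theta)$ is at least the left side of Eq.~\eqref{eq:round}.

\emph{Upper bound on $\E P_0(\Theta)$.} Compare $\Theta$ with $(y,M_*)$ in the modified program. Using $\rho(\mu)\le\mu$,
\begin{align*}
P_0(\Theta)\le G(y)+\eta m+\sum_i\frac{\theta N_i}{z_i}Y_i(y,M_*)+\theta\sum_{(i,u)\text{ active}}\frac{f_i(y)+\omega_i}{u}.
\end{align*}
By Fact~\ref{fact:mecke}, the first sum has expectation $\E\sum_iY_i^{+i}(y,M_*)$, which we bound by Eq.~\eqref{eq:tangent}. By Part 3 of Claim~\ref{cla:rules}, a point $(i,u)$ can be active after being added only if $u<Q_i$ before. So the second sum has expectation at most $60\,\E\sum_i(f_i(y)+\omega_i)\log(z_i'/z_i)$. Finally, $\sum_i\omega_i\le2\eta m$.
\end{proof}

\subsection{Main Result}\label{sub:coarse:main}

\begin{theorem}[Coarse solver]\label{thm:coarse}
Given a coarse instance, an algorithm returns $\overline x\in K$ and local minorants $\overline\ell_i$ of $f_i$ such that
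\begin{itemize}
\item for every fixed $y\in K$,
\begin{align*}
\E\Big[\Phi(\overline x)+\sum_i\big(f_i(y)-\overline\ell_i(y)\big)\Big]\le\Phi(y)+C\eta\,(\Phi(y)+m);
\end{align*}
\item the expected cost is at most $\poly(L/\eta)\sqrt{nm}$.
\end{itemize}
\end{theorem}
\begin{proof}
Start from $z_i=f_i(0)$ and run $T=\lceil L/\eta\rceil$ rounds. Each round applies Lemmas~\ref{lem:tracking} and~\ref{lem:round} with fresh randomness, and then replaces $z$ by $z'$. The new values are local and lie in $[1/\Gamma,\Gamma^3]$. Let $\overline x$ and $\overline\ell_i$ be the averages over the rounds.

For each $i$, the terms $\log(z_i'/z_i)$ add up to at most $4L$. Average Eq.~\eqref{eq:round} over the rounds, and use $Q_i\ge f_i(x)$ and convexity:
\begin{align*}
e^{-\zeta}\,\E\Phi(\overline x)\le G(y)+\E\sum_i\overline\ell_i(y)+C\eta(\Phi(y)+m).
\end{align*}
The right side is at most $C(\Phi(y)+m)$ and $\zeta\le\eta$, so dropping the factor $e^{-\zeta}$ changes only the constant. This proves the first item.

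Summing Eq.~\eqref{eq:round} over the rounds with $y=0$ shows that the total of all $Q_i$ in all rounds has expectation at most $CTm$. So $\E\sum_iz_i\le CTm$ in every round. Lemma~\ref{lem:tracking} and Jensen's inequality give the cost.
\end{proof}

\section{Convex Regression}\label{sec:main}

Section~\ref{sub:slopes} shows how to estimate the sum of the gradients of the minorants. Section~\ref{sub:halving} combines this estimate with the coarse solver to halve the error. Section~\ref{sub:main} proves our upper bounds.

\subsection{Estimating a Sum of Vectors}\label{sub:slopes}

\begin{lemma}\label{lem:slopes}
Let $k\ge1$, $\nu>0$ and $\tau,\gamma\in(0,1)$ be given. Suppose that
\begin{itemize}
\item $v_1,\dots,v_n\in\R^d$ are local vectors of norm at most $\Lambda$, and
\item some unknown orthogonal projection $\Pi$, whose kernel has dimension at most $k$, satisfies $\sum_i\|\Pi v_i\|\le k\nu$.
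\end{itemize}
Then an algorithm returns a vector $\wt v$ and a seminorm $\cN$ such that
\begin{itemize}
\item with probability at least $1-\gamma$, we have $|\langle\wt v-\sum_iv_i,h\rangle|\le\cN(h)$ for all $h$;
\item for every fixed $h$, we have $\E\cN(h)\le\tau\sum_i|\langle v_i,h\rangle|+\nu\sqrt{k\tau}\,\|h\|$;
\item the cost is $\sqrt{nk/(\tau\gamma)}$ times a factor polylogarithmic in $n,d,k,1/\tau,1/\gamma$ and $\Lambda/\nu$.
\end{itemize}
\end{lemma}
\begin{proof}
Ignore the rows with $v_i=0$. For local weights $w_i>0$ and a number $\alpha\ge\nu$, let $H=\alpha^2I+\sum_iv_iv_i^\top/w_i$. We maintain
\begin{align}\label{eq:lewis}
\|v_i\|_{H^{-1}}\le4w_i\quad\text{for all }i,\qquad\sum_iw_i\le10k.
\end{align}
This holds for $w_i=1/n$ and the least $\alpha\in\{\nu,2\nu,4\nu,\dots\}$ with $\alpha\ge n\Lambda$.

\emph{Halving $\alpha$.} Sample a set $\cS$ with probabilities $p_i=\min\{1,\chi w_i\}$, where $\chi$ is a large enough logarithmic factor, and find it by Lemma~\ref{lem:search}. By Fact~\ref{fact:chernoff}, the matrix $\wt H=\alpha^2I+\sum_{j\in\cS}v_jv_j^\top/(p_jw_j)$ is within a factor $2$ of $H$. If $\alpha>\nu$, pass to $\alpha/2$ and $w_i'=\|v_i\|_{\wt H^{-1}}$. Then $w_i'\le8w_i$, so the new matrix satisfies $H'\succeq H/8\succeq\wt H/16$. This gives the first half of Eq.~\eqref{eq:lewis}.

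For the second half, let $W=H^{-1}\sum_iv_iv_i^\top/w_i=I-\alpha^2H^{-1}$. We have $0\preceq W\preceq I$ and $\|H^{-1}v_i\|\le4w_i/\alpha$. Hence
\begin{align*}
\tr W=\tr((I-\Pi)W)+\sum_i\frac{v_i^\top\Pi H^{-1}v_i}{w_i}\le k+\frac4\alpha\sum_i\|\Pi v_i\|\le5k.
\end{align*}
By Cauchy--Schwarz, $\sum_iw_i'\le(\sum_iw_i)^{1/2}(2\tr W)^{1/2}\le10k$.

\emph{Splitting the vectors.} Once $\alpha=\nu$, keep $w$, $\cS$ and $\wt H$. Define local vectors $g_i=\nu\wt H^{-1}v_i$ and $c_i\in\R^{\cS}$, where $c_{ij}=v_j^\top\wt H^{-1}v_i/w_j$. Then
\begin{align*}
v_i=\nu g_i+\sum_{j\in\cS}c_{ij}\frac{v_j}{p_j},\qquad
\|g_i\|^2+\frac{\|c_i\|^2}{\chi}\le\|v_i\|_{\wt H^{-1}}^2\le32w_i^2.
\end{align*}

We estimate $\sum_ic_i$ within $\tau$ in the $\ell_\infty$ norm. At most $10k/\tau$ rows have $w_i\ge\tau$. We find them and add their vectors exactly. For the rest, apply Lemma~\ref{lem:mean} to $X_i=nc_i\mathbf 1[w_i<\tau]$, for which we may take $\sigma^2=320\chi nk\tau$.

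We estimate $\sum_ig_i$ by sampling row $i$ with probability $\min\{1,Cw_i/(\tau\gamma)\}$ and reweighting. The mean squared error is at most $320k\tau\gamma/C$. So the error is at most $\sqrt{k\tau}$ with probability $1-\gamma/4$, for a suitable $C$.

Call the two estimates $\wt c$ and $\wt g$, and return
\begin{align*}
\wt v=\nu\wt g+\sum_{j\in\cS}\wt c_j\frac{v_j}{p_j},\qquad
\cN(h)=\tau\sum_{j\in\cS}\frac{|\langle v_j,h\rangle|}{p_j}+\nu\sqrt{k\tau}\,\|h\|.
\end{align*}
If the cost ever exceeds the stated bound, stop and return $\wt v=0$ and $\cN=0$. By Chernoff bounds on the sample sizes and a union bound, with probability $1-\gamma$ this does not happen and every step succeeds. The first item follows. The second holds because the last sample contains $j$ with probability $p_j$.
\end{proof}

\subsection{Halving the Error}\label{sub:halving}

We return to Definition~\ref{def:problem} and fix a minimizer $x^*$ of $F$ on $K$.

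\begin{definition}
Let $\wh x\in K$, let $\ell_i$ be local minorants of $f_i$, and put $\cR:=\sum_i(f_i-\ell_i)\ge0$. The pair $(\wh x,\ell)$ is \emph{$\Delta$-good} if
\begin{align*}
F(\wh x)-\OPT\le\Delta,\qquad\cR(\wh x)\le\Delta,\qquad\cR(x^*)\le\Delta.
\end{align*}
\end{definition}

\begin{lemma}\label{lem:halving}
Let $\eta\in(0,1/4)$. Suppose that
\begin{itemize}
\item we hold a $\Delta$-good pair, where $\Delta\ge\delta$ and $F(\wh x)\le4\Delta/\epsilon$, and
\item we know a number $k$ with $\sd(\Delta)\le k\le16n$.
\end{itemize}
Then we can compute a pair that is $(\Delta/2)$-good with probability at least $1-C\eta$. The expected cost is $\poly(1/\eta)\cdot\wt O(\sqrt{nk/\epsilon})$.
\end{lemma}
\begin{proof}
Let $R=R(\Delta)$. Since $F(\wh x)-\OPT\ge\lambda\|\wh x-x^*\|^2$, the set $K'=\{x\in K:\|x-\wh x\|\le R\}$ contains $x^*$. Take $Z$ from Definition~\ref{def:sd}, and let $M_*=(I+Z)^{-1/2}$ and $M=Rk^{-1/2}M_*$. Then $\sum_i\omega_{f_i}(M)\le\Delta$.

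\emph{Step 1: the affine part.} Let $v_i=\nabla\ell_i$. Part 3 of Lemma~\ref{lem:modulus}, with $y=\wh x$ and $j=\lceil\epsilon^{-1/2}\rceil$, gives
\begin{align*}
\sum_i\|Mv_i\|\le\big(F(\wh x)+\cR(\wh x)\big)/j+j\Delta\le7\Delta/\sqrt\epsilon.
\end{align*}
At most $2k$ eigenvalues of $Z$ exceed $1$. Let $\Pi$ project onto the span of the other eigenvectors, so that $\|\Pi v\|\le\sqrt{2k}\,\|Mv\|/R$. Thus Lemma~\ref{lem:slopes} applies with $2k$ in place of $k$ and with
\begin{align*}
\nu=\frac{7\Delta}{R\sqrt{2k\epsilon}},\qquad\tau=\eta^2\epsilon,\qquad\gamma=\eta.
\end{align*}
Since $|\ell_i|\le f_i+(f_i-\ell_i)$, we have $\sum_i|\langle v_i,x^*-\wh x\rangle|\le2F(\wh x)+2\Delta\le10\Delta/\epsilon$. Therefore
\begin{align}\label{eq:seminorm}
\E\cN(x^*-\wh x)\le10\eta^2\Delta+7\eta\Delta\le C\eta\Delta.
\end{align}
Let $\mathcal G$ be the event in the first conclusion of Lemma~\ref{lem:slopes}.

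\emph{Step 2: the residual problem.} Define
\begin{align*}
G(x)&:=\big(\lambda\|x\|^2-\lambda\|\wh x\|^2+\langle\wt v,x-\wh x\rangle+\cN(x-\wh x)+2\Delta\big)_+,\\
r_i&:=f_i-\ell_i+\eta\Delta/n,\qquad\Phi:=G+\sum_ir_i.
\end{align*}
The function $G$ is known and convex, and $\Phi(\wh x)\le4\Delta$. Substitute $x=\wh x+\eta Rk^{-1/2}x'$, and multiply all values by $m/(4\Delta)$, where $m=k/\eta^3$. We claim that this turns $(K',G,r_1,\dots,r_n)$ into a coarse instance with $\Gamma=100\,ndm(1+\Lambda D/\delta)$.

The rescaled $r_i$ are at least $1/n$ and are $(\Lambda Dm/\delta)$-Lipschitz, so they are admissible. By Part 1 of Lemma~\ref{lem:modulus}, their moduli at $M_*$ sum to $\frac{m}{4\Delta}\sum_i\omega_{f_i}(\eta M)\le\eta m$. On the rescaled domain, $\|x'\|^2\le k/\eta^2$. As $M_*\preceq I$,
\begin{align*}
\KL(x',M_*)\le\tfrac12\|x'\|^2+\tfrac12\log\det(I+Z)\le k/\eta^2=\eta m.
\end{align*}
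This proves the claim. We continue in the original units.

\emph{Step 3: comparison with $F$.} Let $c_0=F(\wh x)-\cR(\wh x)-2\Delta$, and define the excess $\mathsf{ex}(y):=\Phi(y)-(\OPT-c_0)$. Goodness gives $0\le\cR(x^*)\le\OPT-c_0\le3\Delta$. Note that $F-\cR=\lambda\|\cdot\|^2+\sum_i\ell_i$. So on the event $\mathcal G$,
\begin{align*}
F(x)-\cR(x)-c_0\le G(x)\le\big(F(x)-\cR(x)-c_0+2\cN(x-\wh x)\big)_+.
\end{align*}
At $x^*$ the expression inside $(\cdot)_+$ is nonnegative. Hence, on $\mathcal G$,
\begin{align}\label{eq:excess}
\mathsf{ex}(y)\ge F(y)-\OPT\ge0\quad\text{for }y\in K',\qquad\mathsf{ex}(x^*)\le\eta\Delta+2\cN(x^*-\wh x).
\end{align}

\emph{Step 4: two runs of the coarse solver.} On $\mathcal G$, Theorem~\ref{thm:coarse} says that for each $y\in K'$ fixed before the run,
\begin{align}\label{eq:run}
\E\Big[\mathsf{ex}(\overline x)+\sum_i\big(r_i(y)-\overline\ell_i(y)\big)\Big]\le C\,\mathsf{ex}(y)+C\eta\Delta,
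\end{align}
and both terms on the left are nonnegative. Run the solver twice with independent randomness. From the first run keep the point, and call it $\wh x'$. From the second run keep the minorants, and set $\ell_i'=\ell_i+\overline\ell_i-\eta\Delta/n$. These are local minorants of $f_i$, and $\cR':=\sum_i(f_i-\ell_i')=\sum_i(r_i-\overline\ell_i)$.

Apply Eq.~\eqref{eq:run} to the first run with $y=x^*$. Apply it to the second run with $y=x^*$ and with $y=\wh x'$. Together with Eqs.~\eqref{eq:seminorm} and~\eqref{eq:excess}, this gives
\begin{align*}
\E\Big[\mathbf 1_{\mathcal G}\cdot\big(F(\wh x')-\OPT+\cR'(\wh x')+\cR'(x^*)\big)\Big]\le C\eta\Delta.
\end{align*}
By Markov's inequality, $(\wh x',\ell')$ is $(\Delta/2)$-good with probability at least $1-C\eta$. The cost follows from Lemma~\ref{lem:slopes} and Theorem~\ref{thm:coarse}.
\end{proof}

\subsection{Main Result}\label{sub:main}

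\begin{theorem}[Convex regression, formal version of Theorem~\ref{thm:main:informal}]\label{thm:main}
Consider an instance of Definition~\ref{def:problem}, and let $\Delta_*=\max\{\epsilon\,\OPT,\delta\}$. There is a quantum algorithm that, given a number $k\ge\sd(\Delta_*)$, returns $x\in K$ such that
\begin{itemize}
\item $F(x)\le(1+\epsilon)\OPT+\delta$ with probability at least $0.999$;
\item the number of row queries is at most $\sqrt{nk/\epsilon}\cdot\poly\log\big(nd\,(2+\Lambda D/\delta)/\epsilon\big)$.
\end{itemize}
\end{theorem}
\begin{proof}
If $k>n$, read all rows. Otherwise let $\wh x$ be the point of $K$ of least norm, and let $\ell_i$ be a tangent of $f_i$ at $\wh x$. This pair is $\Delta$-good for $\Delta=2n\Lambda D$. Repeat the following stage.
\begin{enumerate}
\item Use Part 2 of Lemma~\ref{lem:search} to find $\wt F$ with $\wt F\le F(\wh x)\le2\wt F$.
\item If $\Delta\le\max\{\delta,\epsilon\wt F/2\}$, return $\wh x$.
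\item Otherwise apply Lemma~\ref{lem:halving} with $16k$ in place of $k$, and halve $\Delta$.
\end{enumerate}
Suppose the current pair is $\Delta$-good. If we return, then $F(\wh x)\le\OPT+\delta$ or $F(\wh x)\le\OPT/(1-\epsilon/2)\le(1+\epsilon)\OPT$. If we do not, then $\Delta>\delta$ and $F(\wh x)<4\Delta/\epsilon$. In particular $\Delta\ge\Delta_*/4$, so $\sd(\Delta)\le16k$ by Part 4 of Lemma~\ref{lem:sd}. Thus Lemma~\ref{lem:halving} applies.

There are at most $s=O(\log(2+n\Lambda D/\delta))$ stages. With $\eta=c/s$, all pairs are good with probability at least $1-10^{-4}$. The expected cost up to the first pair that is not good is $\wt O(\sqrt{nk/\epsilon})$. We stop the algorithm when its cost exceeds $10^4$ times this bound, which adds at most $10^{-4}$ to the failure probability.

Finally, the number of calls to Grover search and to Lemma~\ref{lem:search} is at most the cost limit. Give each call a failure probability of $10^{-4}$ divided by this limit. This multiplies the cost by a polylogarithmic factor, and we enforce the resulting limit on the number of queries.
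\end{proof}

\begin{theorem}[Special cases, formal version of Theorem~\ref{thm:special:informal}]\label{thm:special}
The problem of Definition~\ref{def:problem} can be solved with probability at least $0.999$ within the following numbers of row queries. In Parts 2 and 3, $A$ is the stack of matrices $A_1,\dots,A_n$, and a bound $a\ge\|A\|$ is given.
\begin{itemize}
\item {\bf Part 1.} $\wt O(\sqrt{nd/\epsilon})$ for every instance.
\item {\bf Part 2.} $\wt O\big(\sqrt{nk\log(2+a^2/\lambda)/\epsilon}\big)$, if $\lambda>0$, $\omega_{f_i}(M)\le2\|A_iM\|^2$ for all $i$ and $M$, and $k\ge\max\{1,\sd_\lambda(A)\}$ is given.
\item {\bf Part 3.} $\wt O\big(\sqrt{nk\log(2+a^2/\alpha)/\epsilon}\big)$, if $\lambda>0$, $|f_i(x)-f_i(y)|\le\|A_i(x-y)\|$ for all $i,x,y$, and we are given $0<\alpha\le\lambda\Delta_*/(4n)$ and $k\ge\max\{1,\sd_\alpha(A)\}$.
\end{itemize}
\end{theorem}
\begin{proof}
Combine Theorem~\ref{thm:main} with Parts 1, 2 and 3 of Lemma~\ref{lem:sd}. For Part 1 use $\Delta_*\ge\delta$. For Part 3 use $R(\Delta_*)^2\le\Delta_*/\lambda$.
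\end{proof}

\section{Lower Bounds}\label{sec:lower}

Section~\ref{sub:counting} proves a lower bound for solving many counting problems at once. The proof is a standard use of the adversary method \cite{amb02}. Section~\ref{sub:lower:main} embeds these problems into regression.

\subsection{Counting in Many Blocks}\label{sub:counting}

\begin{lemma}\label{lem:counting}
Suppose that
\begin{itemize}
\item the input has $B$ blocks of $m$ rows each, and $0\le s<m$,
\item block $j$ has a uniformly random set of $s+\sigma_j$ marked rows, where $\sigma_j$ is a uniform bit and the blocks are independent, and
\item a quantum algorithm guesses all $\sigma_j$, and the expected fraction of wrong guesses is at most $0.4$.
\end{itemize}
Then the algorithm makes $\Omega(B\sqrt{(m-s)(s+1)})$ queries.
\end{lemma}
\begin{proof}
For each $j$, draw an input $X$ conditioned on $\sigma_j=0$. Obtain $X'$ by marking a uniformly random unmarked row $i$ of block $j$. Then $X'$ has the input distribution conditioned on $\sigma_j=1$. Let $\psi_X$ be the current state of the algorithm on input $X$, with measurements deferred, and put $W=\sum_j\E|\langle\psi_X,\psi_{X'}\rangle|$.

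Initially $W=B$. At the end, suppose guess $j$ is wrong with probability $p$ on $X$ and $p'$ on $X'$. Then the overlap is at most $\sqrt{p(1-p')}+\sqrt{p'(1-p)}\le2\sqrt{\bar p(1-\bar p)}$, where $\bar p=(p+p')/2$. By concavity, the final value of $W$ is at most $2\sqrt{0.24}\,B<0.98B$.

Let $\Pi_i$ project onto query index $i$. One query changes $W$ by at most
\begin{align*}
2\sum_j\E\,\|\Pi_i\psi_X\|\,\|\Pi_i\psi_{X'}\|\le2\Big(\sum_j\E\|\Pi_i\psi_X\|^2\Big)^{1/2}\Big(\sum_j\E\|\Pi_i\psi_{X'}\|^2\Big)^{1/2}.
\end{align*}
Given $X$, the row $i$ is uniform among $m-s$ rows of block $j$. Given $X'$, it is uniform among $s+1$ rows. Conditioning on $\sigma_j$ at most doubles the expected query weight on block $j$, and the weights on all blocks sum to at most one. So the two sums are at most $2/(m-s)$ and $2/(s+1)$. Each query therefore changes $W$ by at most $4/\sqrt{(m-s)(s+1)}$.
\end{proof}

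\subsection{Main Result}\label{sub:lower:main}

\begin{theorem}[Lower bound, formal version of Theorem~\ref{thm:lower:informal}]\label{thm:lower}
Let $k\ge1$ and $n\ge4k$ be integers, and let $0<\delta\le\epsilon\le10^{-3}$. A quantum algorithm that attains $F(x)\le(1+\epsilon)\OPT+\delta$ on $K=[-1,1]^d$ with probability at least $2/3$ needs $\Omega(\min\{n,\sqrt{nk/\epsilon}\})$ row queries in each of these cases.
\begin{itemize}
\item {\bf Part 1.} $F(x)=\|Ax-b\|_1$ with $d=k$.
\item {\bf Part 2.} $F(x)=\|Ax-b\|_2^2+\|x\|_2^2$ with $\|A\|\le1$, $\sd_1(A)\le k$, and a suitable $d\le n$.
\end{itemize}
The hard instances have $\Lambda D\le\poly(n)$.
\end{theorem}
\begin{proof}
Coordinate $j$ corresponds to block $j$ of Lemma~\ref{lem:counting}. Unmarked rows and leftover rows are zero. In both parts, we show that a correct output reveals all but a $0.04$ fraction of the bits. The expected fraction of wrong guesses is then at most $1/3+0.04<0.4$.

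\emph{Part 1.} Take $B=k$, $m=\lfloor n/k\rfloor-1$ and $s+1=\min\{\lceil m/2\rceil,\lfloor1/(1000\epsilon)\rfloor\}$. A marked row of block $j$ has loss $|x_j-1|$. Each coordinate also has one fixed row with loss $(s+\frac12)|x_j+1|$. On $[-1,1]$, the total loss of coordinate $j$ is affine with slope $\frac12-\sigma_j$. Guess $\sigma_j=1$ exactly when $x_j>0$. Each wrong guess adds at least $1/2$ to $F(x)-\OPT$. Since $\OPT\le2(s+1)k$, a correct output has $F(x)-\OPT\le3\epsilon(s+1)k\le0.003k$. So at most $0.006k$ guesses are wrong. Lemma~\ref{lem:counting} gives $\Omega(k\sqrt{m(s+1)})$ queries, which is the claimed bound.

\emph{Part 2.} Let $\alpha=1000\epsilon\le1$, and take $d=B=\min\{n,\lfloor k/\alpha\rfloor\}$, $m=\lfloor n/B\rfloor$ and $s=0$. A marked row of block $j$ has loss $(\sqrt\alpha\,x_j-1)^2$. Then $\|A\|\le1$, $\sd_1(A)\le B\alpha\le k$ and $\OPT\le B$. The minimizer is $x_j^*=\sigma_j\sqrt\alpha/(1+\alpha)$. Guess $\sigma_j$ by rounding $x_j$ to the nearer of the two possible values. Each wrong guess adds at least $\alpha/16$ to $F(x)-\OPT$. A correct output has $F(x)-\OPT\le2\epsilon B$, so at most $0.032B$ guesses are wrong. Lemma~\ref{lem:counting} gives $\Omega(\sqrt{nB})$ queries, which is again the claimed bound.
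\end{proof}

\begin{thebibliography}{MSSW18}

\bibitem[ACF+26]{acf26}
B.~Augustino, S.~Chakrabarti, E.~Fontana, D.~Herman, J.~L.~Kim, G.~Ozgul, and N.~Voronova.
Near-optimal quantum lower bounds for convex optimization via Fourier rank.
arXiv:2609.09035, 2026.

\bibitem[ACW17]{acw17}
H.~Avron, K.~L.~Clarkson, and D.~P.~Woodruff.
Sharper bounds for regularized data fitting.
In \emph{APPROX/RANDOM}, 2017.

\bibitem[AG23]{ag23}
S.~Apers and S.~Gribling.
Quantum speedups for linear programming via interior point methods.
arXiv:2311.03215, 2023.

\bibitem[AKO11]{ako11}
A.~Andoni, R.~Krauthgamer, and K.~Onak.
Streaming algorithms via precision sampling.
In \emph{FOCS}, 2011.

\bibitem[Amb02]{amb02}
A.~Ambainis.
Quantum lower bounds by quantum arguments.
\emph{Journal of Computer and System Sciences}, 64(4), 2002.

\bibitem[BBHT98]{bbht98}
M.~Boyer, G.~Brassard, P.~H{\o}yer, and A.~Tapp.
Tight bounds on quantum searching.
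\emph{Fortschritte der Physik}, 46, 1998.

\bibitem[BE02]{be02}
O.~Bousquet and A.~Elisseeff.
Stability and generalization.
\emph{Journal of Machine Learning Research}, 2, 2002.

\bibitem[BHMT02]{bhmt02}
G.~Brassard, P.~H{\o}yer, M.~Mosca, and A.~Tapp.
Quantum amplitude amplification and estimation.
\emph{Contemporary Mathematics}, 305, 2002.

\bibitem[CGJ19]{cgj19}
S.~Chakraborty, A.~Gily\'en, and S.~Jeffery.
The power of block-encoded matrix powers: improved regression techniques via faster Hamiltonian simulation.
In \emph{ICALP}, 2019.

\bibitem[Chi26]{chi26}
A.~M.~Childs.
Quantum lower bounds for convex optimization and real matrix-vector query problems.
arXiv:2609.05679, 2026.

\bibitem[CHJ22]{chj22}
A.~Cornelissen, Y.~Hamoudi, and S.~Jerbi.
Near-optimal quantum algorithms for multivariate mean estimation.
In \emph{STOC}, 2022. arXiv:2111.09787.

\bibitem[Cla95]{cla95}
K.~L.~Clarkson.
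Las Vegas algorithms for linear and integer programming when the dimension is small.
\emph{Journal of the ACM}, 42(2), 1995.

\bibitem[CLS19]{cls19}
M.~B.~Cohen, Y.~T.~Lee, and Z.~Song.
Solving linear programs in the current matrix multiplication time.
In \emph{STOC}, 2019.

\bibitem[CP15]{cp15}
M.~B.~Cohen and R.~Peng.
$\ell_p$ row sampling by Lewis weights.
In \emph{STOC}, 2015.

\bibitem[DH96]{dh96}
C.~D\"urr and P.~H{\o}yer.
A quantum algorithm for finding the minimum.
arXiv:quant-ph/9607014, 1996.

\bibitem[JZ13]{jz13}
R.~Johnson and T.~Zhang.
Accelerating stochastic gradient descent using predictive variance reduction.
In \emph{NIPS}, 2013.

\bibitem[KLM+14]{klm14}
M.~Kapralov, Y.~T.~Lee, C.~Musco, C.~Musco, and A.~Sidford.
Single pass spectral sparsification in dynamic streams.
In \emph{FOCS}, 2014.

\bibitem[LJ25]{lj25}
C.~Liu and Z.~Ji.
Accelerating regression tasks with quantum algorithms.
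arXiv:2509.24757, 2025.

\bibitem[LP17]{lp17}
G.~Last and M.~Penrose.
\emph{Lectures on the Poisson Process}.
Cambridge University Press, 2017.

\bibitem[LS14]{ls14}
Y.~T.~Lee and A.~Sidford.
Path finding methods for linear programming.
In \emph{FOCS}, 2014.

\bibitem[MSSW18]{mssw18}
A.~Munteanu, C.~Schwiegelshohn, C.~Sohler, and D.~P.~Woodruff.
On coresets for logistic regression.
In \emph{NeurIPS}, 2018. arXiv:1805.08571.

\bibitem[SKKS10]{skks10}
N.~Srinivas, A.~Krause, S.~Kakade, and M.~Seeger.
Gaussian process optimization in the bandit setting: no regret and experimental design.
In \emph{ICML}, 2010.

\bibitem[SYZ23]{syz23}
Z.~Song, J.~Yin, and R.~Zhang.
Revisiting quantum algorithms for linear regressions: quadratic speedups without data-dependent parameters.
arXiv preprint, November 2023.

\bibitem[Tro12]{tro12}
J.~A.~Tropp.
User-friendly tail bounds for sums of random matrices.
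\emph{Foundations of Computational Mathematics}, 12(4), 2012.

\bibitem[Wan17]{wan17}
G.~Wang.
Quantum algorithm for linear regression.
\emph{Physical Review A}, 96:012335, 2017.

\bibitem[ZZF+24]{zzf24}
Y.~Zhang, C.~Zhang, C.~Fang, L.~Wang, and T.~Li.
Quantum algorithms and lower bounds for finite-sum optimization.
In \emph{ICML}, 2024. arXiv:2406.03006.

\end{thebibliography}

\end{document}
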